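\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Q{{\bf Q}}
\def\one{{\bf 1}}
\def\F{{\cal F}}
\def\M{{\cal M}}
\def\U{{\cal U}}
\def\cO{{\cal O}}
\def\cN{{\cal N}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\e{\varepsilon}
\def\s{\sigma}
\def\vt{\vartheta}
\def\Span{\mathop{\rm span}}
\title{The number of mutual funds for markets driven by a stock index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper considers a complete diffusion market with $n\ge3$ stocks and a constant volatility matrix, where the risk premium is a bounded continuous function of time and of a real analytic index of the prices. For a generic premium, we find the smallest number of mutual funds that serves all investors. For identical stocks and a symmetric index, this number is $1$, $2$ or $n$. It is $1$ for functions of the geometric mean, $2$ for the other functions of the geometric mean and the cross-sectional variance of log-prices, and $n$ in all remaining cases. Without symmetry, we list the indices for which two funds suffice when one direction of risk is priced, and when all directions are. The sum of the prices generically requires $n$ funds. This disproves an example in Dokuchaev (2011), where two funds were claimed to suffice.
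\end{abstract}

\section{Introduction}
We consider investors who maximize expected utility of terminal wealth in a continuous time market with a bank account and $n$ stocks. The appreciation rates of the stocks depend on an index $\eta(t)=F(S(t))$ computed from the stock prices themselves. We ask how the formula $F$ determines the number of mutual funds that these investors need.

The classical Mutual Fund Theorem asserts that one risky fund is enough for everybody. It holds for non-random coefficients (Merton (1971), Khanna and Kulldorff (1999)) and for coefficients independent of the stock noise (Dokuchaev (2014)). Dokuchaev and Haussmann (2001) obtained it when the integral of the squared market price of risk is non-random. Armstrong (2018) derived fund theorems from the automorphisms of a market. Schachermayer {\it et al} (2009) showed that, under a weak completeness condition, one fund suffices exactly when some single fund replicates all bounded European options on the log-optimal wealth.

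When one fund is not enough, the standard upper bound counts state variables. Merton (1973) used the log-optimal fund and one hedging fund for each of $m$ Markov factors. Dokuchaev (2011) gave a version of this result for incomplete markets and general utilities, and proposed to view the number of funds as a dimension of the market. Example 4.1 of that paper treats a scalar index as a single factor. It concludes that two funds suffice, in particular for $\eta=S_1+\dots+S_n$.

However, an index seldom satisfies a closed It\^o equation, so the factor count does not apply to it. Taking all prices as factors gives only the trivial bound $n$. The failure of the Markov property does not give a lower bound either, since investors need not hedge every state variable. We have not found a result that determines the number of funds for such markets.

In this paper, we find this number for real analytic indices, constant volatility and generic time dependent risk premia (Theorem \ref{T1}). The formula reveals a gap: for identical stocks and a symmetric index, the number is $1$, $2$ or $n$ (Theorem \ref{T2}). For example, two funds suffice if the premium depends on the first two cross-sectional moments of the log-prices, while a generic dependence on the third moment requires all $n$. Without symmetry, and with one priced direction of risk, the two-fund indices are described by hyperplanes, spheres and spherical cylinders (Theorem \ref{T3}). The sum of the prices generically requires $n$ funds for every volatility matrix. For identical stocks, we also give an explicit class of time independent premia that require $n$ funds (Theorem \ref{T4}).

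The proofs first reduce the problem to power utilities, by an extension to several funds of the replication criterion of Schachermayer {\it et al} (2009). The portfolios of these investors are then compared with an observation space, a notion borrowed from nonlinear control (Hermann and Krener (1977)). That one generic premium detects the whole space is analogous to the universal inputs of Sussmann (1979). The gap is proved by induction on the number of stocks, using lowest order Taylor terms. This part is related to the Laplacian algebras of Mendes and Radeschi (2020), although our space is not assumed to be an algebra and we do not use their results.

\section{Model setting}
Fix $T>0$ and $n\ge3$. Let $w(t)$ be an $n$-dimensional Wiener process on a probability space $(\Omega,\F,\P)$, and let $\F_t$ be its completed filtration. The interest rate is zero, and the prices satisfy
\[
dS_i(t)=S_i(t)\Bigl(a_i(t)dt+\sum_{j=1}^n\s_{ij}dw_j(t)\Bigr),\qquad S_i(0)>0 .
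\]
The matrix $\s$ is constant and invertible, with rows $\s_1,\dots,\s_n$.

An {\em index} is a non-constant real analytic map $F:(0,\infty)^n\to\R^m$. The case $m>1$ covers several scalar indices at once. Fix a linear subspace $E\ne\{0\}$ of $\R^n$, the {\em priced directions}. Let $\Theta$ be the Banach space of bounded continuous functions $\vt:\R^m\times[0,T]\to E$, with the supremum norm. We call $\vt\in\Theta$ a {\em premium}, and we assume that
\[
a(t)=\s\theta(t),\qquad \theta(t)=\vt(F(S(t)),t).
\]
A property holds for a {\em generic} premium if it holds on an open dense subset of $\Theta$.

We say that the stocks are {\em identical} if $\s=\alpha I+\beta\one\one^\top$ and $E=\R\one$, where $\one=(1,\dots,1)^\top$. They then have a common volatility, a common correlation and a common appreciation rate.

We use the coordinates $z=\s^{-1}\log S$, with the logarithm taken componentwise, and write $F(S)=f(z)=(f_1(z),\dots,f_m(z))$. Then
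\[
dz(t)=c\,dt+dW(t),\qquad W(t)=w(t)+\int_0^t\theta(s)ds,
\]
where $c=-\frac12\s^{-1}(|\s_1|^2,\dots,|\s_n|^2)^\top$. An equation with bounded measurable drift and unit diffusion matrix has a unique strong solution (Veretennikov (1981)). Hence the prices are well defined, and $W$ also generates $\F_t$. Put
\[
Z(t)=\exp\Bigl(\int_0^t\theta^\top dW-\frac12\int_0^t|\theta|^2ds\Bigr),\qquad d\Q=Z(T)^{-1}d\P .
\]
Under $\Q$, the process $W$ is a Wiener process, and $z(t)$ has the generator $\cL=\frac12\Delta+c^\top\nabla$.

\subsubsection*{Wealth and strategies}
Let $\pi_i(t)$ be the amount held in stock $i$. The wealth satisfies
\[
dX(t)=\pi(t)^\top\s\,dW(t),\qquad X(0)=X_0>0 .
\]
We take the strategies and utilities from the positive wealth setting of Dokuchaev (2011). The class $\Sigma$ consists of the progressively measurable $\pi$ for which $X>0$ and $|\pi|/X$ is bounded. The class $\U$ consists of the continuous $U:(0,\infty)\to\R$ with $|U(x)|\le C(x^{-C}+x^C)$ for some $C>0$. We write $V_U(\pi)=\E U(X(T))$.

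\begin{definition}
A fund is a progressively measurable process with values in $\R^n$. Given funds $\M_1,\dots,\M_L$, let $\Sigma_\M$ be the set of $\pi\in\Sigma$ with $\pi(t)\in\Span\{\M_1(t),\dots,\M_L(t)\}$ for a.e. $(t,\omega)$. The funds are sufficient if
\begin{equation}\label{suff}
\sup_{\pi\in\Sigma_\M}V_U(\pi)=\sup_{\pi\in\Sigma}V_U(\pi)
\end{equation}
for all $U\in\U$. The dimension $\mu(\vt)$ of the market is the least $L\ge1$ for which sufficient funds exist.
\end{definition}
The funds may depend on the horizon, the premium and the whole history of the prices.

\section{The main results}
Let $\cO$ be the smallest vector space of functions on $\R^n$ that contains $1$ and is invariant under $\cL$, under the derivatives $\partial_e$ with $e\in E$, and under multiplication by $f_1,\dots,f_m$. Put
\[
\cN(z)=\{\nabla u(z):u\in\cO\},\qquad k=\max_z\dim\cN(z),
\]
\[
\bar\mu=\max_{z\in\R^n,\ e\in E}\dim\bigl(\cN(z)+\R e\bigr).
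\]
Thus $k\ge1$, and $\bar\mu$ is $k$ or $k+1$.

\begin{theorem}\label{T1}
\begin{enumerate}
\item[(i)] Let $u_1,\dots,u_k\in\cO$ have linearly independent gradients at some point. For every $\vt\in\Theta$, the funds
\[
\M_j(t)=(\s^\top)^{-1}\nabla u_j(z(t)),\quad j\le k,\qquad \M_{k+1}(t)=(\s^\top)^{-1}\theta(t)
\]
are sufficient. The last fund can be omitted if $\bar\mu=k$. Hence $\mu(\vt)\le\bar\mu$.
\item[(ii)] For a generic premium, $\mu(\vt)=\bar\mu$.
\end{enumerate}
\end{theorem}

The remaining theorems compute $\bar\mu$. An index is {\em symmetric} if it is unchanged by permutations of the prices. Put
\[
\bar x=\frac1n\sum_{i=1}^n\log S_i,\qquad \bar v=\frac1n\sum_{i=1}^n(\log S_i-\bar x)^2 .
\]

\begin{theorem}\label{T2}
Let the stocks be identical and let $F$ be symmetric. Then
\[
\bar\mu=\begin{cases}
1&\text{if $F$ is a function of $\bar x$,}\\
2&\text{if $F$ is a function of $(\bar x,\bar v)$ but not of $\bar x$ alone,}\\
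n&\text{otherwise.}
\end{cases}
\]
In the first case, the fund $\one$ is sufficient for every premium. In the second case, so are the two funds $\one$ and $(\log S_i(t)-\bar x(t))_{i=1}^n$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\s$ be any invertible matrix and let $F$ be any index.
\begin{enumerate}
\item[(i)] If $E=\R^n$, then $\bar\mu=\min(d+1,n)$. Here $d$ is the least number of products $\prod_iS_i^{p_i}$, $p\in\R^n$, through which $F$ can be expressed.
\item[(ii)] Let $E=\R e$. Then $\bar\mu\le2$ if and only if $f$ is a function of $(e^\top z,q(z))$, where either $q$ is a linear form, or
\[
q(z)=|\Pi(z-z_*)|^2
\]
for a point $z_*$ and an orthogonal projection $\Pi$ of rank at least $2$ with $\Pi e=\Pi c=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T4}
\begin{enumerate}
\item[(i)] For $F(S)=S_1+\dots+S_n$, we have $\bar\mu=n$ for all $\s$ and $E$.
\item[(ii)] Let the stocks be identical, with the common appreciation rate $A(\log\sum_jS_j(t))$, where $A:\R\to\R$ is smooth and bounded together with each of its derivatives. The dimension of the market is $1$ if $A$ is constant, and $n$ otherwise.
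\end{enumerate}
\end{theorem}

All the lower bounds remain valid if (\ref{suff}) is required only for the concave power utilities and the logarithm; see Lemma \ref{Lfunds}.

\section{The implications of Theorems \ref{T1}--\ref{T4}}
The hedging funds in Theorem \ref{T1} are found by differentiating the index. They do not depend on the premium or the horizon. If all the functions $\cL f_i$, $\nabla f_i^\top\nabla f_j$ and $\partial_ef_i$ are smooth functions of $f$, then so is every element of $\cO$. In that case $k\le m$, and we recover the familiar bound $m+1$.

For the sum of the prices, this closure fails. If $\s=I$, the instantaneous variance of the index is $\sum_iS_i^2$. The covariance of this quantity with the index involves $\sum_iS_i^3$, and so on. Theorem \ref{T4} shows that the first $n$ of these sums all create a demand for funds.

\subsubsection*{Some examples}
\begin{example}{\rm
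Let $\s=I$, $\eta=\sum_iS_i$ and $a_i=\eta/(1+\eta)$. The coefficients are bounded Lipschitz functions of $\eta>0$, as in Example 4.1 of Dokuchaev (2011). By Theorem \ref{T4}(ii), any $n-1$ funds cause a strictly positive loss to some investor with constant relative risk aversion. This refutes that example. It does not concern the main theorem of that paper, which assumes a closed equation for the factors.}
\end{example}

\begin{example}{\rm
Let the stocks be identical, and let the premium depend on $\bar x$ and $\bar v$. Every investor can then use the equally weighted fund and one zero-cost fund, which is long in the stocks above the geometric mean and short in those below it.}
\end{example}

\begin{example}{\rm
For identical stocks, each of the following indices has $\bar\mu=n$: a power mean $(\frac1n\sum_iS_i^p)^{1/p}$ with $p\ne0$, the Herfindahl index $\sum_iS_i^2/(\sum_iS_i)^2$, the entropy of the market weights, and the third central moment of the log-prices. Indeed, at $\bar x=0$, the cubic Taylor term of each in $y_i=\log S_i-\bar x$ is a non-zero multiple of $\sum_iy_i^3$. A function of $(\bar x,\bar v)$ would be even in $y$.}
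\end{example}

\begin{example}{\rm
The gap requires symmetry. Let $\s=I$, $E=\R\one$ and $F=S_1+\dots+S_j$ with $1\le j<n$. All elements of $\cO$ depend only on $z_1,\dots,z_j$, and the proof of Theorem \ref{T4}(i) gives $k=j$. Hence $\bar\mu=j+1$.}
\end{example}

\begin{remark}{\rm
The word ``generic'' cannot be removed from Theorem \ref{T1}(ii), because a constant premium gives dimension one. Theorem \ref{T2} describes the maximal dimension, which is also the generic one. We do not claim that every exceptional premium gives a dimension in $\{1,2,n\}$.}
\end{remark}

\section{Proofs}
\subsection{Reformulation with power utilities}
Let $P_su(z)=\E_\Q u(z+cs+W(s))$. For a number $\rho$, put $\lambda=\rho(\rho-1)/2$ and
\[
B_su=\rho\,\vt(f,s)^\top\nabla u+\lambda|\vt(f,s)|^2u .
\]
Define
\begin{equation}\label{series}
H_\rho(t,\cdot)=1+\sum_{j\ge1}\int_{t<s_1<\dots<s_j<T}
P_{s_1-t}B_{s_1}P_{s_2-s_1}B_{s_2}\cdots B_{s_j}1\;ds_1\cdots ds_j .
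\end{equation}

\begin{lemma}\label{LH}
The functions $H_\rho$ and $\nabla H_\rho$ are bounded and continuous in $(t,z)$. They are entire in $\rho$, continuous in $\vt$, and real analytic along every line in $\Theta$. For real $\rho$,
\begin{equation}\label{ito}
d\bigl(Z(t)^\rho H_\rho(t,z(t))\bigr)=Z^\rho(\rho H_\rho\theta+\nabla H_\rho)^\top dW,
\end{equation}
and
\begin{equation}\label{FK}
H_\rho(t,z)=\E_\Q\exp\Bigl(\lambda\int_t^T|\vt(f(\zeta(s)),s)|^2ds\Bigr),
\end{equation}
where $d\zeta=(c+\rho\vt(f(\zeta),s))ds+dW$ and $\zeta(t)=z$. In particular, $H_\rho$ is bounded away from zero, and $H_1=1$.
\end{lemma}

{\it Proof.} For $s\le T$, we have $\|P_su\|_{C^1}\le Cs^{-1/2}\|u\|_\infty$ and $\|B_su\|_\infty\le C\|u\|_{C^1}$. Hence the $j$th term of (\ref{series}) has $C^1$-norm at most $C_1^j/\sqrt{j!}$, uniformly for bounded complex $\rho$ and bounded $\vt$. Each term is a continuous polynomial in $(\rho,\vt)$. This gives the dependence on the parameters and the equation
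\begin{equation}\label{mild}
H_\rho(t)=1+\int_t^TP_{s-t}B_sH_\rho(s)\,ds .
\end{equation}
The heat kernel and its gradient are integrable on $[0,T]\times\R^n$, so continuity in $(t,z)$ follows.

For bounded $u$, we have $u(z(s))=P_su(z(0))+\int_0^s\nabla P_{s-t}u(z(t))^\top dW(t)$. Together with (\ref{mild}) and the stochastic Fubini theorem, this gives
\[
dH_\rho(t,z(t))=-B_tH_\rho\,dt+\nabla H_\rho^\top dW .
\]
Since $dZ^\rho=Z^\rho(\rho\theta^\top dW+\lambda|\theta|^2dt)$, we obtain (\ref{ito}). For the market started at $(t,z)$, it follows that $H_\rho(t,z)=\E_\Q(Z(T)/Z(t))^\rho$. Girsanov's theorem now gives (\ref{FK}). $\Box$

\medskip
Put
\[
\cK(t,z)=\Span\{\vt(f(z),t),\ \nabla H_\rho(t,z):\rho>0\}.
\]

\begin{lemma}\label{Lfunds}
Let $\M_1,\dots,\M_L$ be funds, and let ${\cal S}(t)$ be the span of the vectors $\s^\top\M_j(t)$.
\begin{enumerate}
\item[(i)] If (\ref{suff}) holds whenever $U'(x)=x^{-1/\rho}$ with $\rho>0$, then $\cK(t,z(t))\subset{\cal S}(t)$ a.e., and $L\ge\max_{t,z}\dim\cK(t,z)$.
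\item[(ii)] If $\cK(t,z(t))\subset{\cal S}(t)$ and ${\cal S}(t)\ne\{0\}$ a.e., then the funds are sufficient.
\end{enumerate}
\end{lemma}

{\it Proof.} (i) By Lemma \ref{LH}, the process $X^*=X_0Z^\rho H_\rho/H_\rho(0,z(0))$ is the wealth of the strategy $\pi^*\in\Sigma$ given by
\[
\s^\top\pi^*=X^*(\rho\theta+\nabla H_\rho/H_\rho).
\]
The variable $U'(X^*(T))$ is a multiple of $1/Z(T)$, and every admissible terminal wealth has $\Q$-mean $X_0$. Therefore, with all wealths evaluated at $T$,
\[
V_U(\pi^*)-V_U(\pi)=\E\bigl[U(X^*)+U'(X^*)(X-X^*)-U(X)\bigr]\ge0 .
\]
Take $\pi_j\in\Sigma_\M$ with $V_U(\pi_j)\to V_U(\pi^*)$. Strict concavity gives $X_j(T)\to X^*(T)$ in probability, and Scheff\'e's lemma gives convergence in $L^1(\Q)$. The continuous martingales $X_j-X^*$ thus tend to zero uniformly in probability, and so do their quadratic variations. Hence $\s^\top\pi^*(t)\in{\cal S}(t)$ a.e.

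Apply this to all rational $\rho>0$, including $\rho=1$, and use continuity in $\rho$. This proves the inclusion. The set where $\dim\cK$ is maximal is relatively open in $[0,T]\times\R^n$, and $z(t)$ has full support for $t>0$. The bound on $L$ follows.

(ii) The powers $Z(T)^\rho$, $\rho>0$, span a dense subspace of the functions of $Z(T)$ in $L^2(\Q)$. Indeed, if $Y$ is orthogonal to all of them, then the entire function $\rho\mapsto\E_\Q YZ(T)^\rho$ vanishes, and $Y=0$ by uniqueness of the Fourier transform. By (\ref{ito}) and the It\^o isometry, the $\Q$-martingale generated by any bounded function of $Z(T)$ has its integrand in ${\cal S}(t)$.

Let $U\in\U$ and $\pi\in\Sigma$. Stopping the wealth when it leaves $J=[1/R,R]$ changes $V_U(\pi)$ arbitrarily little for large $R$, by dominated convergence. We may thus assume that $X(T)\in J$. Let $\bar U$ be the concave envelope of $U|_J$, which is continuous. Put
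\[
Y=\E_\Q[X(T)|Z(T)]=\E[X(T)|Z(T)],\qquad Y(t)=\E_\Q[Y|\F_t].
\]
By Jensen's inequality, $V_U(\pi)\le\E\bar U(Y)$.

We approach $\E\bar U(Y)$ by the usual device of a fair bet near the horizon. Fix $\tau<T$. There are $\F_\tau$-measurable $y_0,y_1\in J$ and $p\in[0,1]$ with
\[
Y(\tau)=(1-p)y_0+py_1,\qquad \bar U(Y(\tau))=(1-p)U(y_0)+pU(y_1).
\]
Let $v(t)$ be a progressively measurable unit vector in ${\cal S}(t)$. Under $\Q$, the variable $\int_\tau^Tv^\top dW$ is Gaussian and independent of $\F_\tau$. Set $X'=y_1$ if it is below its $p$-quantile, and $X'=y_0$ otherwise. The martingale $\E_\Q[X'|\F_t]$ starts at $X_0$, stays in $J$, and has an integrand $\gamma(t)\in{\cal S}(t)$. Moreover,
\[
|\E U(X')-\E\bar U(Y(\tau))|\le2\sup_J|U|\;\E_\Q|Z(T)-Z(\tau)| .
\]
Hence $\E U(X')\to\E\bar U(Y)$ as $\tau\to T$. Finally, replace $\gamma$ by $\gamma\,\mathbb I_{\{|\gamma|\le j\}}$ and stop the wealth when it leaves $[1/(2R),2R]$. This gives strategies in $\Sigma_\M$ whose expected utilities tend to $\E U(X')$ as $j\to\infty$. $\Box$

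\subsection{Some auxiliary lemmas}
We use Pizzetti's formula: for smooth $u$, the mean of $u$ over the sphere with centre $z$ and radius $r$ has the Taylor series $\sum_jb_jr^{2j}\Delta^ju(z)$ in $r$. The constants $b_j>0$ depend only on the dimension.

\begin{lemma}\label{Lmult}
Let $\cA$ be a vector space of smooth functions, or of germs, that contains $1$ and is invariant under a second order differential operator $L$ with $L1=0$. Put $\Gamma(a,b)=L(ab)-aLb-bLa$. Then $\cB=\{b:b\cA\subset\cA\}$ is an algebra contained in $\cA$, and $\Gamma(a,b)\in\cB$ for $a,b\in\cB$.
\end{lemma}

{\it Proof.} Only the last assertion needs checking. It follows from the identity
\[
\Gamma(a,b)u=L(abu)-aL(bu)-bL(au)+abLu.\qquad\Box
\]

For $L=\cL$, we have $\Gamma(a,b)=\nabla a^\top\nabla b$.

The next lemma is the source of the gap. Let $\Lambda_l=\{y\in\R^{l+1}:\sum_iy_i=0\}$, with polar coordinates $y=r\omega$. For $\kappa\in\{0,1\}$, define on $\Lambda_l$
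\[
\Delta_\kappa=\Delta-\kappa\bigl((r\partial_r)^2+(l-1)r\partial_r\bigr).
\]
The operator $\Delta_1$ is the Laplace--Beltrami operator of the $l$-dimensional unit sphere, in the chart given by orthogonal projection onto a tangent space. A function is {\em radial} if it depends only on $r$. The {\em leading form} of a non-zero analytic germ at $0$ is its non-zero homogeneous Taylor term of the lowest degree.

\begin{lemma}\label{Lgap}
Let $\phi$ be a symmetric analytic germ at $0\in\Lambda_l$. Assume that $\phi$ is non-constant if $l=1$, and non-radial if $l\ge2$. Let $\kappa\in\{0,1\}$, and let $\cA$ be the smallest vector space of germs that contains $1$ and is invariant under $\Delta_\kappa$ and under multiplication by $\phi$. Then $\cA$ contains $l$ germs whose Jacobian determinant is not identically zero.
\end{lemma}

{\it Proof.} We use induction on $l$, for both values of $\kappa$ together. For $l=1$, take $\phi$. Let $l\ge2$. All elements of $\cA$ are symmetric. Lemma \ref{Lmult} with $L=\frac12\Delta_\kappa$ gives an algebra $\cB\subset\cA$ that contains $\phi$ and is closed under
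\[
\Gamma(b,b)=(1-\kappa r^2)(\partial_rb)^2+r^{-2}|\nabla_\omega b|^2 .
\]

{\it Step 1: some element of $\cB$ has a non-radial leading form.} For a non-radial $b\in\cB$ with $b(0)=0$, let $\delta(b)$ be the degree of its first non-radial Taylor term minus the degree of its leading form. Such germs exist, for instance $\phi-\phi(0)$. Choose $b$ with the least $\delta=\delta(b)$, and suppose that $\delta\ge1$. After multiplication by a constant,
\[
b=r^{2j}\bigl(p_0(r)+r^\delta Y(\omega)+O(r^{\delta+1})\bigr),
\]
where $j\ge1$, $p_0$ is a polynomial with $p_0(0)=1$, and $Y$ is not constant. The angular part of $\Gamma(b,b)$ is $O(r^{4j-2+2\delta})$, and $2\delta\ge\delta+1$. Hence
\[
\Gamma(b,b)=4j^2r^{4j-2}\Bigl(p_1(r)+\frac{2j+\delta}{j}\,r^\delta Y(\omega)+O(r^{\delta+1})\Bigr)
\]
for a polynomial $p_1$ with $p_1(0)=1$. Thus $\cB$ contains
\[
b'=\Bigl(\frac{\Gamma(b,b)}{4j^2}\Bigr)^{j}-b^{2j-1}
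=r^{2j(2j-1)}\bigl(p_2(r)+(\delta+1)r^\delta Y(\omega)+O(r^{\delta+1})\bigr),
\]
where $p_2=p_1^j-p_0^{2j-1}$ vanishes at $0$. The germ $b'$ is non-radial and $\delta(b')<\delta$, a contradiction. So $\delta=0$. Let $G$ be the leading form of $b$, and let $p$ be its degree.

{\it Step 2: passage to polynomials.} Let ${\cal G}$ be the span of the leading forms of the elements of $\cA$. Every non-zero homogeneous element of ${\cal G}$ is itself such a leading form. The space ${\cal G}$ contains $1$ and is invariant under multiplication by $G$. It is also invariant under $\Delta$: if $u$ has the leading form $g$, then $\Delta g$ is either zero or the leading form of $\Delta_\kappa u$.

In particular, ${\cal G}$ contains $\Delta^{p-1}(G^2)$. This is a symmetric quadratic form on $\Lambda_l$, so it is a multiple of $r^2$. The multiple is not zero, because $\Delta^p(G^2)>0$ by Pizzetti's formula. Hence $r^2\in{\cal G}$.

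{\it Step 3: passage to the sphere.} Let $\mathbb S$ be the unit sphere of $\Lambda_l$. For a homogeneous polynomial $g$ of degree $i$, we have $\Delta_{\mathbb S}g=\Delta g-i(i+l-2)g$ on $\mathbb S$. The restrictions of the elements of ${\cal G}$ to $\mathbb S$ therefore form a space invariant under $\Delta_{\mathbb S}$ and under multiplication by $G$.

Let $v\in\mathbb S$ be proportional to $(1,\dots,1,-l)$. The tangent space of $\mathbb S$ at $v$ is $\Lambda_{l-1}\times\{0\}$. In the projection chart at $v$, the function $G|_{\mathbb S}$ is a symmetric analytic germ on $\Lambda_{l-1}$. It is not constant, since $G$ is not radial and $\mathbb S$ is connected.

If $l\ge3$, this germ is not radial either. Otherwise, the spherical gradient of $G$ would be parallel to the tangential projection of $v$ near $v$, and hence everywhere by analyticity. The same would hold for another vector $v'$ obtained by permuting the coordinates of $v$. These two projections are linearly independent at all points of $\mathbb S$ outside the plane spanned by $v$ and $v'$. Thus $G$ would be constant on $\mathbb S$.

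By the induction hypothesis with $\kappa=1$, there are $l-1$ elements of ${\cal G}$ whose spherical gradients are independent at some point of $\mathbb S$. Together with $r^2$, they have a non-zero Jacobian on $\Lambda_l$. By multilinearity, some $l$ homogeneous elements of ${\cal G}$ also have a non-zero Jacobian. They are the leading forms of germs $u_1,\dots,u_l\in\cA$, and their Jacobian is the leading form of the Jacobian of $u_1,\dots,u_l$. $\Box$

\subsection{The proof of Theorem \ref{T1}}
A {\em functional at $z$} will mean a finite sum $Du=\sum_\nu d_\nu\,\partial^\nu u(z)$ over multi-indices $\nu$.

\subsubsection*{Proof of statement (i)}
We show that
\begin{equation}\label{incl}
\nabla H_\rho(t,z)\in\cN(z)\qquad\text{for all }\rho>0,\ t,\ z .
\end{equation}
Fix $z$, and let ${\cal D}$ be the set of functionals at $z$ that vanish on $\cO$. If $D\in{\cal D}$, then $D\cL$ and $D\partial_e$, $e\in E$, belong to ${\cal D}$. So does $u\mapsto D(g(f)u)$ for smooth $g$, since $g$ can be replaced by a Taylor polynomial at $f(z)$.

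Let ${\cal X}$ be the space of bounded real analytic functions on $\R^n$ that are annihilated by all $D\in{\cal D}$. It contains $1$ and is invariant under multiplication by $g(f)$ for bounded analytic $g$.

We claim that $P_s{\cal X}\subset{\cal X}$ for $s>0$. Let $u\in{\cal X}$ and $D\in{\cal D}$. With the normalized measure on the unit sphere, put
\[
N_ru=\int e^{rc^\top\omega}u(\cdot+r\omega)\,d\omega .
\]
The function $r\mapsto DN_ru$ is real analytic on $\R$. We have $e^{-c^\top z}\Delta(e^{c^\top z}u)=(2\cL+|c|^2)u$. By Pizzetti's formula, the Taylor series of $DN_ru$ at $r=0$ is therefore
\[
\sum_jb_jr^{2j}D(2\cL+|c|^2)^ju=0 .
\]
Thus $DN_ru=0$ for all $r$. Next, $P_su=\int u(\cdot+y)\,e^{c^\top y}\varphi(|y|)\,dy$ with a Gaussian function $\varphi$. If $\varphi$ is multiplied by a smooth cutoff, then $D$ annihilates the integral, as one sees in polar coordinates. When the cutoff is removed, the kernel and its derivatives converge in $L^1$. Since $u$ is bounded, $DP_su=0$. The function $P_su$ is bounded and analytic, so the claim is proved. It follows that $\partial_eP_s{\cal X}\subset{\cal X}$ for $e\in E$ as well.

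If $\vt(y,s)$ is analytic in $y$, these facts show that every integrand in (\ref{series}) belongs to ${\cal X}$. For $v\perp\cN(z)$, the functional $u\mapsto v^\top\nabla u(z)$ belongs to ${\cal D}$. Hence the gradient of every integrand at $z$ lies in $\cN(z)$. For general $\vt$, we convolve it in $y$ with Gaussian kernels. The approximations converge boundedly and pointwise, so the gradients of the integrands converge. Integration and summation give (\ref{incl}).

By analyticity, the gradients of $u_1,\dots,u_k$ are independent, and span $\cN(z)$, outside a Lebesgue null set. If $\bar\mu=k$, then $E\subset\cN(z)$ outside this set. The variable $z(t)$ has a density for $t>0$. Statement (i) now follows from (\ref{incl}) and Lemma \ref{Lfunds}(ii).

\subsubsection*{Proof of statement (ii)}
Fix $z$ and $e\in E$ with $\dim(\cN(z)+\R e)=\bar\mu$. Call a finite family of functions {\em rich} if their gradients at $z$, together with $e$, span a space of dimension at least $\bar\mu$. This property survives small changes of the gradients. We construct one premium, with $\vt(\cdot,0)=e$, for which finitely many of the functions $H_\rho(0,\cdot)$ form a rich family.

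{\it Step 1: short observations of the index.} Let $\delta=T/(2n+1)$ and $P_s^hu=(P_su)(\cdot+h)$. Let ${\cal T}$ be the set of functions
\begin{equation}\label{word}
g_0(f)P_{s_1}^{h_1}g_1(f)\cdots P_{s_r}^{h_r}g_r(f),
\end{equation}
where $r\ge0$, the $g_j$ are bounded and smooth, $h_j\in E$, $s_j>0$ and $\sum_js_j<\delta$. Each operator acts on everything to its right. These functions are bounded and smooth.

For bounded smooth $u$, we have $(P_su-u)/s\to\cL u$ locally uniformly with all derivatives as $s\to0$. To see this, split $u$ into a compactly supported part and a part that vanishes near the given compact set.

Suppose that a functional $D$ at $z$ vanishes on ${\cal T}$, and let $u\in{\cal T}$. Then $DP_s^hu=0$ for all $h\in E$ and small $s$. Hence $D\cL u=0$ and $D\partial_hu=0$. Also $D(f_iu)=0$, because $f_i$ agrees near $z$ with $g(f)$ for a bounded smooth $g$. Iterating these three implications and taking $u=1$, we find that $D$ vanishes on $\cO$. In particular, the gradients at $z$ of the elements of ${\cal T}$ span a space containing $\cN(z)$. So there is a rich family $u_1,\dots,u_n\in{\cal T}$, with repetitions allowed.

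{\it Step 2: placing the observations one after another.} The family $P_{t_1}u_1,\dots,P_{t_n}u_n$ is rich for small $t_i>0$. A minor that certifies this is real analytic in $(t_1,\dots,t_n)\in(0,\infty)^n$. Hence the family is rich for some $t_i\in((2i-1)\delta,2i\delta)$.

Write $u_i$ in the form (\ref{word}), and associate with it the times $t_i+s_1+\dots+s_j$, $0\le j\le r$. The times for all $i$ are distinct and lie in $(\delta,T)$. List them as $\tau_1<\dots<\tau_N$. Choose a smooth path $h:[0,T]\to E$ such that $h(t)=te$ for $t\le\delta$ and, for each $u_i$,
\[
h(t_i+s_1+\dots+s_j)=h_1+\dots+h_j,\qquad 0\le j\le r .
\]
For a starting point $x\in\R^n$, put
\[
Y_j^x=f\bigl(x+c\tau_j+h(\tau_j)+W(\tau_j)\bigr),\qquad Y^x=(Y_1^x,\dots,Y_N^x).
\]
By the Markov property, $P_{t_i}u_i(x)=\E_\Q\Psi_i(Y^x)$ with bounded continuous $\Psi_i$. For every bounded Borel $\Psi$, differentiation of the Gaussian density at time $\delta$ gives
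\begin{equation}\label{score}
\nabla_x\E_\Q\Psi(Y^x)=\delta^{-1}\E_\Q[W(\delta)\Psi(Y^x)] .
\end{equation}
These gradients are therefore continuous under bounded pointwise convergence of $\Psi$.

{\it Step 3: recording the observations in one number.} Partition $\R^m$ into $b$ boxes, each a product of possibly unbounded intervals that contain their left endpoints and not their right ones. Let $\iota(y)\in\{1,\dots,b\}$ be the number of the box containing $y$. By (\ref{score}), for a suitable partition we can replace each $\Psi_i(Y^x)$ by a function of $(\iota(Y_1^x),\dots,\iota(Y_N^x))$ and keep the family rich.

Put $G_j=(b+1)^j\iota$. The sum $\sum_jG_j(Y_j^x)$ determines all the $\iota(Y^x_j)$, and it takes values in a fixed set with $l_0=b^N$ elements. Every function on this set is a linear combination of the exponentials $a\mapsto\exp(la)$, $1\le l\le l_0$. Hence the family
\begin{equation}\label{exp}
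x\mapsto\E_\Q\exp\Bigl(l\sum_{j=1}^NG_j(Y_j^x)\Bigr),\qquad 1\le l\le l_0,
\end{equation}
is rich. One-sided mollification approximates each $G_j$ boundedly and pointwise by continuous positive functions. By (\ref{score}) again, we may assume that the $G_j$ in (\ref{exp}) are bounded, continuous and positive.

{\it Step 4: the premium.} Take a unit vector $e_0\in E$ and a smooth function $\chi$ supported in $(0,1)$ with $\int\chi^2=1$. For small $\e>0$, put
\[
\vt_\e(y,t)=h'(t)+\e^{-3/4}\sum_{j=1}^N\sqrt{2G_j(y)}\;\chi\Bigl(\frac{t-\tau_j}{\e}\Bigr)e_0,
\qquad \rho_l=1+l\sqrt\e .
\]
Consider (\ref{FK}) with $t=0$, $\vt=\vt_\e$ and $\rho=\rho_l$. The absolute value of the second term in $\vt_\e$ has a time integral $O(\e^{1/4})$ along every path. Hence
\[
\zeta(t)=z+ct+h(t)+W(t)+O(\e^{1/4}),
\]
with a non-random bound that is uniform in $t$. Since $\lambda=\rho_ll\sqrt\e/2$, it follows that
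\[
I_\e:=\lambda\int_0^T|\vt_\e(f(\zeta(t)),t)|^2dt\longrightarrow l\sum_{j=1}^NG_j(Y_j^z)
\]
boundedly and almost surely as $\e\to0$. On $[0,\delta]$ we have $\vt_\e=e$. Thus, as in (\ref{score}),
\[
\nabla H_{\rho_l}(0,z)=\delta^{-1}\E_\Q[W(\delta)\exp I_\e].
\]
This converges to the gradient at $z$ of the $l$th function in (\ref{exp}). For a small $\e$, which we now fix, the family $H_{\rho_l}(0,\cdot)$, $l\le l_0$, is rich.

{\it Step 5: genericity.} Consider the matrix with columns $\vt(f(z),0)$ and $\nabla H_{\rho_l}(0,z)$, $l\le l_0$. Some minor $M(\vt)$ of order $\bar\mu$ is non-zero at $\vt_\e$. By Lemma \ref{LH}, the function $M$ is continuous on $\Theta$ and analytic on every line through $\vt_\e$. Hence $\{M\ne0\}$ is open and dense. On this set, $\dim\cK(0,z)\ge\bar\mu$, and Lemma \ref{Lfunds}(i) gives $\mu(\vt)\ge\bar\mu$. $\Box$

\subsection{The proofs of Theorems \ref{T2} and \ref{T3}}
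If $E=\R e$, we take $|e|=1$ and write $z=se+y$ with $y\perp e$. Let $c'$ be the projection of $c$ onto $e^\perp$. Then
\begin{equation}\label{ranky}
\bar\mu=1+\max_z\dim\{\nabla_yu(z):u\in\cO\}.
\end{equation}
The space $\cO$ is invariant under $\partial_s$, and therefore under
\[
\cL_y=\cL-\tfrac12\partial_s^2-(c^\top e)\partial_s=\tfrac12\Delta_y+c'^\top\nabla_y .
\]

\subsubsection*{Proof of Theorem \ref{T2}}
Here $e=\one/\sqrt n$, $e^\perp=\Lambda_{n-1}$ and $c'=0$. The coordinate $s$ is a non-zero multiple of $\bar x$, and $y=\alpha^{-1}(\log S-\bar x\one)$. The matrix $\s$ commutes with permutations, so $f$ is symmetric.

If $f$ depends only on $s$, then so do all elements of $\cO$, and $\bar\mu=1$. If $f$ depends only on $(s,|y|)$, then all elements of $\cO$ are invariant under rotations of $y$. Hence $\cN(z)\subset\Span\{e,y\}$, and $\bar\mu=2$ unless $\nabla_yf\equiv0$. In both cases, the assertion about the funds follows from (\ref{incl}) and Lemma \ref{Lfunds}(ii).

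Otherwise, $\phi=f_i(s_0,\cdot)$ is non-radial for some $i$ and $s_0$. By analyticity, its germ at $y=0$ is non-radial too. The functions $u(s_0,\cdot)$, $u\in\cO$, form a space that contains $1$ and is invariant under $\Delta_y$ and under multiplication by $\phi$. Lemma \ref{Lgap} with $l=n-1$ and $\kappa=0$, together with (\ref{ranky}), gives $\bar\mu=n$. $\Box$

\subsubsection*{Proof of Theorem \ref{T3}}
(i) The space $\cO$ contains all derivatives of the $f_i$. If $v\perp\cN(z)$, then the whole Taylor series of $\partial_vf$ at $z$ vanishes, so $\partial_vf\equiv0$. Conversely, $\partial_vf\equiv0$ implies $\partial_vu\equiv0$ for all $u\in\cO$. Hence $\cN(z)$ does not depend on $z$, and its dimension is the least number of linear forms in $z$ through which $f$ can be expressed. This number is $d$.

(ii) For $q$ as in the statement, we may regard $q$ as a function of $y$. If $q$ is linear, let $\mathfrak G$ be the group of translations of $e^\perp$ that preserve $q$. If $q$ is quadratic, let $\mathfrak G$ be generated by the translations along $e^\perp\cap\ker\Pi$ and the rotations of the range of $\Pi$ about $\Pi z_*$. In both cases, the orbits of $\mathfrak G$ in $e^\perp$ are the level sets of $q$, and $\mathfrak G$ commutes with $\cL$ and $\partial_s$. If $f$ is a function of $(s,q)$, then all elements of $\cO$ are invariant under $\mathfrak G$. By (\ref{ranky}), $\bar\mu\le2$.

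Conversely, let $\bar\mu\le2$. If $\nabla_yf\equiv0$, take $q=0$. Otherwise, choose $\phi=f_i(s_0,\cdot)$ and a point $y_0$ with $\nabla\phi(y_0)\ne0$. By (\ref{ranky}), there is a neighbourhood of $y_0$ on which every $u(s_0,\cdot)$, $u\in\cO$, is a function of $\phi$. This applies to $\cL_y\phi$ and to $|\nabla\phi|^2=\cL_y(\phi^2)-2\phi\cL_y\phi$. After a reparametrization of $\phi$, we obtain a function $r$ with $r(y_0)=0$ and
\[
|\nabla r|=1,\qquad \Delta r+2c'^\top\nabla r=b(r)
\]
for some function $b$. Thus $r$ is locally the signed distance to the hypersurface $\{r=0\}$. Let $\nu(y)=\nabla r(y)$ be its normal, and let $\kappa_i(y)$ be the eigenvalues of the Hessian of $r$ on its tangent space, that is, its principal curvatures. At the point $y+t\nu(y)$, the second equation reads
\[
\sum_i\frac{\kappa_i(y)}{1+t\kappa_i(y)}+2c'^\top\nu(y)=b(t).
\]
The rational function of $t$ on the left does not depend on $y$. Its poles, residues and value at infinity show that the principal curvatures and $c'^\top\nu$ are constant.

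By the theorem of Levi-Civita and Segre, a connected Euclidean hypersurface with constant principal curvatures is an open part of a hyperplane, a sphere or a spherical cylinder; see Cecil and Ryan (2015), Chapter 3. Hence, near $y_0$, the function $r$ is a function of a linear form $q$, or of $q=|\Pi(y-z_*)|^2$ with $\Pi e=0$ and ${\rm rank}\,\Pi\ge2$. In the latter case, $\nu$ covers an open part of the unit sphere in the range of $\Pi$. Since $c'^\top\nu$ is constant, $\Pi c=0$.

All the functions $\partial_s^jf_i$ belong to $\cO$. At $s=s_0$ and near $y_0$, they are therefore annihilated by the vector fields that generate $\mathfrak G$. By analyticity, these fields annihilate $f$ on $\R^n$. The group $\mathfrak G$ is connected, so $f$ is a function of $(s,q)$. $\Box$

\subsection{The proof of Theorem \ref{T4}}
\subsubsection*{Proof of statement (i)}
Apply Lemma \ref{Lmult} to $\cO$ and $\cL$. Then $f\in\cB$. Let $f^{(j)}[\cdot,\dots,\cdot]$ denote the $j$th derivative of $f$, as a symmetric multilinear form. We have
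\begin{multline*}
f^{(j+1)}[\nabla b,\dots,\nabla b]=\Gamma\bigl(b,f^{(j)}[\nabla b,\dots,\nabla b]\bigr)\\
-\tfrac j2f^{(j)}[\nabla\Gamma(b,b),\nabla b,\dots,\nabla b].
\end{multline*}
By induction and polarization, $f^{(j)}[\nabla b_1,\dots,\nabla b_j]\in\cB$ for all $b_1,\dots,b_j\in\cB$.

Here $f=\sum_iS_i$ with $S_i=\exp(\s_iz)$. Taking all $b_i=f$, we find that $\cO$ contains $\sum_iS_i\,p(\xi_i)$ for every polynomial $p$, where $\xi=\s\s^\top S$. The rows of $\s\s^\top$ are distinct, so the $\xi_i$ are distinct at some point $z$. For $v\perp\cN(z)$, we have
\[
\sum_i\bigl(p(\xi_i)\,\partial_vS_i+S_i\,p'(\xi_i)\,\partial_v\xi_i\bigr)=0 .
\]
The values $p(\xi_i)$ and $p'(\xi_i)$ can be prescribed freely. Hence $\partial_vS_i=0$ for all $i$, that is, $\s v=0$. Thus $\cN(z)=\R^n$.

\subsubsection*{Proof of statement (ii)}
This market has the index $F=\log\sum_iS_i$. If $A$ is constant, then $\nabla H_\rho=0$, and the fund $\one$ is sufficient. Let $A$ be non-constant. Put $x=\log S$, $\partial=\sum_i\partial/\partial x_i$ and $q_l=\sum_iS_i^l$. We regard $A$ and $\psi=|\theta|^2/2$ as functions of $q_1$. The function $\psi$ is a positive multiple of $A^2$, so it is not constant. We have $\theta^\top\nabla_z=A\,\partial$ and $\s\s^\top=\alpha^2I+\gamma\one\one^\top$, with $\alpha\ne0$ and some $\gamma\in\R$. Hence
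\begin{equation}\label{powers}
\partial q_l=lq_l,\qquad \Gamma(q_i,q_l)=il(\alpha^2q_{i+l}+\gamma q_iq_l).
\end{equation}

Let $\tau=T-t$, and expand $\log H_\rho=\sum_{j\ge1}\rho^jK_j$ at $\rho=0$. A vector orthogonal to $\cK(t,z)$ is orthogonal to $\nabla H_\rho(t,z)$ for all $\rho$, by analyticity. Therefore $\nabla K_j\in\cK(t,z)$.

As functions of $z$, both $A$ and $\psi$ have bounded derivatives of all orders. By (\ref{mild}) and induction, the Taylor coefficients of $H_\rho$ in $\rho$ are smooth in $(\tau,z)$ up to $\tau=0$, with bounded derivatives. The same holds for the $K_j$, which are polynomials in these coefficients. They vanish at $\tau=0$ and satisfy
\[
\partial_\tau K_j=\cL K_j+A\,\partial K_{j-1}+\frac12\sum_{i=1}^{j-1}\Gamma(K_i,K_{j-i})
+\psi\,(\mathbb I_{\{j=2\}}-\mathbb I_{\{j=1\}}),
\]
with $K_0=0$. By induction, $K_1=O(\tau)$ and $K_j=\tau^{j-1}R_j+O(\tau^j)$ for $j\ge2$, together with all derivatives in $z$. Here $R_2=\psi$ and
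\begin{equation}\label{rec}
(j-1)R_j=A\,\partial R_{j-1}+\frac12\sum_{i=2}^{j-2}\Gamma(R_i,R_{j-i}),\qquad j\ge3 .
\end{equation}

By (\ref{powers}) and (\ref{rec}), $R_j$ is a smooth function of $q_1,\dots,q_{\lfloor j/2\rfloor}$. For $j=2l$ with $2\le l\le n$, the variable $q_l$ enters (\ref{rec}) only through the terms $\Gamma(q_i,q_{l-i})$ in $\Gamma(R_{2i},R_{2l-2i})$. Thus the derivatives $d_l=\partial R_{2l}/\partial q_l$ satisfy
\[
d_1=\psi'(q_1),\qquad (2l-1)d_l=\frac{\alpha^2}{2}\sum_{i=1}^{l-1}i(l-i)\,d_i\,d_{l-i}.
\]
It follows that $d_l$ is a positive multiple of $\psi'(q_1)^l$.

Choose distinct prices $S_i$ with $\psi'(q_1)\ne0$. The gradients of $q_1,\dots,q_n$ are independent there, by the Vandermonde determinant. The Jacobian matrix of $(R_2,R_4,\dots,R_{2n})$ with respect to $(q_1,\dots,q_n)$ is triangular, with the non-zero diagonal entries $d_l$. Hence $\nabla K_2,\nabla K_4,\dots,\nabla K_{2n}$ are independent for small $\tau>0$. So $\cK(T-\tau,z)=\R^n$, and Lemma \ref{Lfunds}(i) applies. $\Box$

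\section{Conclusion}
The number of indices that drive the risk premium does not bound the number of mutual funds: one index may require as many funds as there are stocks. For analytic indices and constant volatility, the generic number of funds is the rank $\bar\mu$, which is found by differentiation. For identical stocks and symmetric indices, it is below $n$ only when the index is determined by the mean and the variance of the log-prices. We leave open whether the same gap holds for every individual premium, and for non-analytic indices such as those based on the ranks of the stocks.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, J. (2018). Classifying financial markets up to isomorphism. arXiv:1810.03546.
\item Cecil, T.E., and Ryan, P.J. (2015). {\em Geometry of Hypersurfaces}. Springer, New York.
\item Dokuchaev, N. (2011). The structure of optimal portfolio strategies for continuous time markets. arXiv:1105.1488, revised April 2014.
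\item Dokuchaev, N. (2014). Mutual Fund Theorem for continuous time markets with random coefficients. {\em Theory and Decision} {\bf 76}, 179--199.
\item Dokuchaev, N., and Haussmann, U. (2001). Optimal portfolio selection and compression in an incomplete market. {\em Quantitative Finance} {\bf 1}, 336--345.
\item Hermann, R., and Krener, A.J. (1977). Nonlinear controllability and observability. {\em IEEE Transactions on Automatic Control} {\bf 22}, 728--740.
\item Khanna, A., and Kulldorff, M. (1999). A generalization of the mutual fund theorem. {\em Finance and Stochastics} {\bf 3}, 167--185.
\item Mendes, R.A.E., and Radeschi, M. (2020). Laplacian algebras, manifold submetries, and the Inverse Invariant Theory Problem. {\em Geometric and Functional Analysis} {\bf 30}, 536--573.
\item Merton, R.C. (1971). Optimum consumption and portfolio rules in a continuous-time model. {\em Journal of Economic Theory} {\bf 3}, 373--413.
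\item Merton, R.C. (1973). An intertemporal capital asset pricing model. {\em Econometrica} {\bf 41}, 867--887.
\item Schachermayer, W., S\^irbu, M., and Taflin, E. (2009). In which financial markets do mutual fund theorems hold true? {\em Finance and Stochastics} {\bf 13}, 49--77.
\item Sussmann, H.J. (1979). Single-input observability of continuous-time systems. {\em Mathematical Systems Theory} {\bf 12}, 371--393.
\item Veretennikov, A.Yu. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. {\em Mathematics of the USSR-Sbornik} {\bf 39}, 387--403.
\end{list}
\end{document}
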